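\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rsq}{\mathsf{R}^2}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ave}{ave}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Learning Interactions without Main Effects: Sample-Size Exponents for Forests with Many-Level Discrete Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
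Greedy trees examine one variable at a time, and are therefore expected to miss interactions that have no main effects. We show that many-level categorical variables are an exception, because CART's subset splits carry out a power iteration. We study the model $\E[Y|X,Z]=X^\T\beta(Z)$ with bounded data and a fixed number of independent, uniform controls, each with $m\to\infty$ levels. The levels fall into a fixed number of unknown groups, which interact up to order $r\ge2$. An honest forest that applies subset splits to a fresh, randomly sized and randomly rounded batch at each depth learns every such pattern from $n\ge m^{r-1+\eps}$ observations. With a fixed number of trees and nondegenerate errors, it is asymptotically normal at every $z$ with error $n^{-1/2+o(1)}$, even if almost all cells are empty. For a pure $r$-way interaction with a binary outcome, the same exponent is attained by ordinary balanced CART splits that reuse the sample and visit the controls in turn. The exponent $r-1$ is sharp for the first procedure, and for all balanced trees of depth $o(\log m)$ that split on one-way tables. Honest forests that split off one category at a time need a sample of order $m^r$.

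\medskip
\noindent\textbf{Keywords}: random forests; heterogeneous partial effects; categorical variables; pure interactions.
\end{abstract}

\section{Introduction}

Empirical studies often condition on categorical variables with thousands of levels, such as firms, municipalities or products. The effect of a treatment may depend on how several of these are matched, while the sample covers only a small part of the possible combinations. Trees have a standard device for such variables: sort the levels by their mean response and cut the sorted list (Fisher, 1958; Breiman et al., 1984). The device has two known weaknesses. It fits noise when there are many levels (Hastie et al., 2009, Section 9.2.4). It also sees only marginal means, which carry no signal when the heterogeneity is a pure interaction.

This paper shows that the first weakness can repair the second, and determines the power of the number of levels at which this happens.

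\subsection{Motivation}

Masini and Medeiros (2025) estimate the conditional linear model
\[
\E[Y|X,Z]=X^\T\beta(Z)
\]
by an honest forest with least squares in the leaves. One of their aims is to let the partial effects depend on unknown interactions among discrete controls, without building dummy variables for them. Their theory fixes the number of categories, splits off one category at a time, and removes the bias by reaching leaves with a single category of each control. With $r$ controls of $m$ levels, such leaves require data in most of the $m^r$ cells, as a saturated dummy regression does. We ask whether a forest can find an unknown interaction long before the table is full.

Suppose that each level of two controls has a hidden sign, that half of the signs are positive, and that the signal is the product of the two signs. All levels have the same marginal mean, so the first split follows noise. By chance, it leaves a sign imbalance of order $m^{-1/2}$ in each child. Within a child, the second control now has a main effect of that size, against noise of order $(m/n)^{1/2}$ in each level mean. Sorting its levels is again dominated by noise, but it returns an imbalance that is larger by the factor $(n/m)^{1/2}$. The next split repeats this. With $r$ controls the multiplier is at least of order $(n/m^{r-1})^{1/2}$, which suggests a threshold at $n=m^{r-1}$. Our theorems establish this exponent.

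\subsection{Main contributions and comparison to the literature}

Throughout, the number of controls is fixed, and they are independent and uniform. First, we consider arbitrary patterns with a fixed number of latent groups and interactions of order at most $r$. For a one-pass forest built from CART subset splits, and $n\ge m^{r-1+\eps}$, we prove that $\beta$ is exactly constant on the leaf of any given point with probability tending to one. This yields confidence intervals for $\beta(z)$ at combinations $z$ that were never observed. For pairwise interactions, slightly more than $m$ observations suffice. Second, for the pure two-group interaction we obtain consistency at the same exponent without fresh batches, using balanced splits and a cyclic order of the controls. Third, we prove matching lower bounds for both procedures, the second for depth $o(\log m)$. Fourth, we show that one-versus-rest splits lose a full power of $m$.

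We know of no earlier consistency or normality result for CART subset splits that covers pure interactions in a mostly empty table. The theory of honest forests controls the bias by shrinking the leaves in every direction (Wager and Athey, 2018; Athey et al., 2019; Bladt and Lemvig, 2026). Guarantees that exploit greedy splitting use conditions such as additivity (Scornet et al., 2015; Klusowski and Tian, 2024) or sufficient impurity decrease (Chi et al., 2022), which exclude pure interactions. Blum et al. (2024) document the difficulty that these interactions cause. Tan et al. (2024) prove that greedy trees need exponentially many observations to learn them among many binary features. In our regime the number of levels grows instead, and the conclusion is positive. Recursive splitting of a table along its sorted margins goes back to Hartigan (1972).

Several of the ideas have predecessors. The exponent $r-1$ also governs online gradient descent with information exponent $r$ (Ben Arous et al., 2021) and tensor power iteration (Wu and Zhou, 2024). The amplification of a chance imbalance drives majority dynamics on random graphs (Benjamini et al., 2016; Goel and Sah, 2026). Our treatment of sample reuse follows the iterated revelation of degrees of Sah and Sawhney (2021). A tree differs from these iterations because it never recovers a discarded level and because it chooses its thresholds from the data. Fresh batches are used in streaming trees (Domingos and Hulten, 2000) and in the analysis of alternating minimization (Jain et al., 2013). Our lower bounds compare one root-to-leaf path with an uninformed path, as Tan et al. (2024) do. Finally, our lower bounds concern trees only. Spectral and semidefinite methods complete low-rank tables from about $m^{r/2}$ entries (Keshavan et al., 2010; Barak and Moitra, 2016), so trees match their exponent for $r=2$ and fall behind for $r\ge3$.

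\subsection{Outline of the Paper}

Section 2 introduces the model and the algorithm. Section 3 states the results, and Section 4 concludes. Appendix A proves the theorems, using three lemmas proved in Appendix B.

\subsection{Notation}

Limits are taken as $m\to\infty$, and ``whp'' means with probability tending to one. We write $[m]=\{1,\dots,m\}$ and $h=m^{-1/2}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $m$, and $\tO$ also hides powers of $\log m$. For a vector $w$, $\osc(w)=\max w-\min w$. The standard normal density and distribution function are $\varphi$ and $\Phi$. DKW refers to the Dvoretzky--Kiefer--Wolfowitz inequality, by which an empirical distribution function of $M$ independent, identically distributed variables has uniform error $O_\P(M^{-1/2})$.

\section{Setup}

Let $\Omega(z)=\E[XX^\T|Z=z]$ and $\gamma(z)=\E[XY|Z=z]$.

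\begin{assumption}[Grouped Conditional Linear Model]\label{a:model}
The integers $d_X$, $K$ and $d\ge r\ge2$ and the constant $c_0>0$ are fixed.
\begin{enumerate}
\item[(a)] (Sampling) We observe $n$ independent copies of $(Y,X,Z)$, where $Y\in[0,1]$, $X\in[0,1]^{d_X}$, $Z$ is uniform on $[m]^d$, and $\E[Y|X,Z]=X^\T\beta(Z)$.
\item[(b)] (Groups) There are unknown maps $g_j:[m]\to[K]$, each taking every value at least $c_0m$ times, such that $\Omega(z)$ and $\gamma(z)$ are functions of $g(z)=(g_1(z_1),\dots,g_d(z_d))$. These functions do not depend on $m$, and $\Omega(z)$ is nonsingular.
\item[(c)] (Interaction order) Each entry of $\Omega$ and $\gamma$ is a sum of functions of at most $r$ of the group labels.
\end{enumerate}
\end{assumption}

Part (c) always holds with $r=d$. No main effect is required, $X$ may depend on $Z$, and the errors may be heteroskedastic.

\begin{example}[Match-specific treatment effects]
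Let $X=(1,T)^\T$ for a randomized treatment $T$, and let the controls be occupation, region and industry. If the intercept and the slope are sums of pairwise match effects between latent groups, then (c) holds with $r=2$. This is a multiway form of the grouped heterogeneity of Bonhomme and Manresa (2015).
\end{example}

\begin{example}[Hidden checkerboard]\label{e:check}
Let $d=r$, let $m$ be even, and let each $u_j:[m]\to\{-1,1\}$ sum to zero. Take $X=1$, $Y\in\{0,1\}$ and, for a fixed $\kappa\in(0,1)$,
\[
\beta(z)=\tfrac12\big(1+\kappa\chi(z)\big),\qquad \chi(z)=u_1(z_1)\cdots u_r(z_r).
\]
Here $Y$ is independent of any $r-1$ of the controls.
\end{example}

A node of a tree is a box $R=S_1\times\dots\times S_d$ with $S_j\subseteq[m]$. Given responses $W_i$ in the node and a control $j$, let $\overline W_a$ be the mean response at level $a\in S_j$, set to zero if the level has no data. The \emph{CART split} divides $S_j$ into $\{a:\overline W_a\le x\}$ and $\{a:\overline W_a>x\}$. Among the level means $x$ for which both sets are nonempty, it uses the smallest minimizer of the residual sum of squares (RSS) around the two child means. If all level means agree, the node passes to the next depth unchanged. By the theorem of Fisher (1958), the CART split minimizes the RSS over \emph{all} divisions of $S_j$ into two sets.

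\begin{algo}[One-pass honest forest with $B$ trees of depth $D$]\label{alg}
Divide the sample once into halves $\cA$ and $\cB$. Grow each tree as follows.
\begin{enumerate}
\item Draw $U_1,\dots,U_D$ independently and uniformly from $[0,\sqrt{\log m}]$. Draw disjoint random batches $\cB_1,\dots,\cB_D$ from $\cB$, with independent Poisson sizes of means $s_t=ne^{-U_t}/(4D)$. Stop if $\cB$ is exhausted.
\item For $t=1,\dots,D$ and each node at depth $t-1$, draw a control $j$ and an entry $\psi$ of $(XX^\T,XY)$ uniformly. For the observations of $\cB_t$ in the node, draw $W_i\sim\text{Bernoulli}(\psi(X_i,Y_i))$. Apply the CART split to control $j$.
\item In the leaf $R(z)$ containing $z$, compute the least-squares coefficient $\widehat\beta(z)$ from $\cA$.
\end{enumerate}
The forest estimator $\overline\beta(z)$ is the average of the $B$ tree estimators.
\end{algo}

The algorithm does not use $K$, $r$ or the groups. The random rounding in Step 2 has no effect when $X$ and $Y$ are binary. The random batch sizes cost a factor $m^{o(1)}$ in sample size. Their role is to keep each split out of the narrow range in which signal and noise are comparable.

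\section{Main Results}

\subsection{Estimation and Inference}

\begin{theorem}[Homogeneous Leaves]\label{t:pure}
Let Assumption \ref{a:model} hold, with $n\ge m^{r-1+\eps}$ for some fixed $\eps>0$. If $D\to\infty$ and $D=o(\log m)$, then a tree of Algorithm \ref{alg} satisfies
\[
\max_{z\in[m]^d}\P\big(\beta\text{ is not constant on }R(z)\big)\longrightarrow0 .
\]
\end{theorem}

Let $R_b(z)$ be the leaf of $z$ in tree $b$, and let $G_b$ be the sum of $X_iX_i^\T$ over the $i\in\cA$ in that leaf. Define
\[
w_i=\frac1B\sum_{b=1}^B\1\{Z_i\in R_b(z)\}G_b^{-1}X_i,\qquad
\widehat\Sigma(z)=\sum_{i\in\cA}\big(Y_i-X_i^\T\overline\beta(z)\big)^2w_iw_i^\T .
\]

\begin{theorem}[Asymptotic Normality]\label{t:clt}
Under the conditions of Theorem \ref{t:pure}, let $B$ be fixed and let $\operatorname{Var}(Y|X,Z)$ be bounded away from zero. For every sequence $z=z_m\in[m]^d$, the inverses used here exist whp, and
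\[
\widehat\Sigma(z)^{-1/2}\big(\overline\beta(z)-\beta(z)\big)\overset{d}{\longrightarrow}\mathsf N(0,I_{d_X}),\qquad
\|\overline\beta(z)-\beta(z)\|=O_\P\big(\sqrt{2^D/n}\big).
\]
\end{theorem}

\begin{remark}
The depth may diverge arbitrarily slowly, so the rate is arbitrarily close to $n^{-1/2}$, the rate with known groups. If $n=o(m^d)$, then whp the sample contains no observation at $z$.
\end{remark}

\subsection{Trees that Reuse the Sample}

The remaining results concern Example \ref{e:check}, and $n$ now denotes the sample size available for growing a tree. For a box $R$, let $x_j(R)$ be the average of $u_j$ over $S_j$. The share of the variance of $\beta(Z)$ explained by a tree is
\[
\Rsq=\sum_{\text{leaves }R}\P(Z\in R)\prod_{j=1}^rx_j(R)^2 .
\]
This quantity controls the risk. Consider a forest of any number of identically distributed trees with at most $L$ leaves. Suppose that each tree computes its leaf means from $n'$ observations not used to grow it, and assigns $1/2$ to empty leaves. We check in Appendix A.5 that
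\begin{equation}\label{eq:risk}
\frac{\kappa^2}4\big(1-\E\Rsq\big)^2\le\E\|\overline\beta-\beta\|_{L^2}^2\le\frac{\kappa^2}4\big(1-\E\Rsq\big)+\frac{2L}{n'} .
\end{equation}

Fix $\alpha\in(0,1/2)$, and call a split \emph{$\alpha$-regular} if each child receives at least a fraction $\alpha$ of the levels being divided. The \emph{cyclic CART tree} splits the controls in the order $1,\dots,r,1,\dots,r,\dots$ and uses all observations in each node. It sorts the levels by their means of $Y$, breaking ties by a random order drawn once. It then takes the first $\alpha$-regular cut of this list that minimizes the RSS among such cuts.

\begin{theorem}[Consistency without Fresh Batches]\label{t:reuse}
In Example \ref{e:check}, let $n=\lceil m^{r-1+\eps}\rceil$ for a fixed $\eps>0$. If $D\to\infty$ and $D=o(\log m)$, then the cyclic CART tree of depth $D$ has $\E\Rsq\to1$.
\end{theorem}

\begin{remark}
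If the control is instead drawn uniformly at each node, a path follows the cyclic order for $t$ steps with probability $r^{-t}$. The proof shows that a bounded depth already explains a fixed share of the variance. Hence $\liminf\E\Rsq>0$ for this version too.
\end{remark}

\subsection{Lower Bounds}

The \emph{one-way table} of control $j$ in a node lists the numbers of observations by level of $Z_j$ and value of $Y$.

\begin{theorem}[Sharpness of the Exponent]\label{t:lower}
In Example \ref{e:check}, draw the $u_j$ independently and uniformly among the sign vectors with zero sum. The trees below may use independent randomization.
\begin{enumerate}
\item[(a)] (One pass) Suppose that each depth uses its own Poisson batch, and that the batch means sum to at most $n$. Suppose that each node selects its control from the tables read by its ancestors, and its split from these tables and the current batch's one-way table of that control. If the tree has at most $L$ leaves, then at any depth
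\[
\E\Rsq\le L/m^r+C\sqrt{n/m^{r-1}},
\]
where $C$ depends only on $\kappa$.
\item[(b)] (Sample reuse) Let $r\ge3$ and $m^{1+\eps}\le n\le m^{r-1-\eps}$ for a fixed $\eps>0$. Suppose that the tree is $\alpha$-regular and has depth $D=o(\log m)$. Suppose that each node selects its control and its split from the $r$ one-way tables of the node and those of its ancestors. Then $\E\Rsq\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) covers Algorithm \ref{alg}. Part (b) covers the cyclic CART tree, as well as greedy or random choice of the control. For rules that treat level names symmetrically, the bounds hold for every choice of signs. When $r=2$, no method can succeed with $n=o(m)$, since most levels are then unobserved.
\end{remark}

Finally, consider splits into $\{Z_j=a\}$ and $\{Z_j\ne a\}$. These are the discrete splits of Masini and Medeiros (2025), and those of any tree grown on dummy variables.

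\begin{theorem}[One-versus-Rest Splits]\label{t:dummy}
In Example \ref{e:check}, every tree with one-versus-rest splits and $L$ leaves satisfies
\[
\Rsq\le1-\tfrac89\big(4^{-r}-L/m^r\big).
\]
\end{theorem}

If every leaf contains a training observation, then $L\le n$. By \eqref{eq:risk}, honest forests of such trees are inconsistent when $n=o(m^r)$, whatever the splitting criterion and the number of trees.

\section{Conclusions}

For grouped patterns in independent, uniform categorical controls, subset splits can find interactions of order $r$ at sample-size exponent $r-1$, whereas dummy coding needs exponent $r$. The splits that do the work are dominated by noise. Their value appears only several depths later.

Three limitations remain. The result for general patterns uses fresh batches of random size. With sample reuse we have proved consistency only for the checkerboard and the cyclic order, and the lower bound only for depth $o(\log m)$. Unequal level frequencies and dependent controls are not covered.

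\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athey, S., Tibshirani, J., and Wager, S. (2019). Generalized random forests. \emph{Annals of Statistics}, 47:1148--1178.
\item Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.
\item Ben Arous, G., Gheissari, R., and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{Journal of Machine Learning Research}, 22.
\item Benjamini, I., Chan, S.-O., O'Donnell, R., Tamuz, O., and Tan, L.-Y. (2016). Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Processes and their Applications}, 126.
\item Bladt, M. and Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.
\item Blum, R., Hiabu, M., Mammen, E., and Meyer, J. T. (2024). Pure interaction effects unseen by random forests. arXiv:2406.15500.
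\item Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica}, 83:1147--1184.
\item Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). \emph{Classification and Regression Trees}. Wadsworth.
\item Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics}, 50.
\item Domingos, P. and Hulten, G. (2000). Mining high-speed data streams. \emph{KDD}.
\item Fisher, W. D. (1958). On grouping for maximum homogeneity. \emph{Journal of the American Statistical Association}, 53:789--798.
\item Goel, G. and Sah, A. (2026). Majority dynamics on sparse random graphs. arXiv:2609.14957.
\item Hartigan, J. A. (1972). Direct clustering of a data matrix. \emph{Journal of the American Statistical Association}, 67:123--129.
\item Hastie, T., Tibshirani, R., and Friedman, J. (2009). \emph{The Elements of Statistical Learning}, 2nd edition. Springer.
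\item Jain, P., Netrapalli, P., and Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. \emph{STOC}.
\item Keshavan, R., Montanari, A., and Oh, S. (2010). Matrix completion from noisy entries. \emph{Journal of Machine Learning Research}, 11.
\item Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119.
\item Masini, R. and Medeiros, M. (2025). Balancing flexibility and interpretability: A conditional linear model estimation via random forest. arXiv:2502.13438.
\item Sah, A. and Sawhney, M. (2021). Majority dynamics: The power of one. arXiv:2105.13301.
\item Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. \emph{Annals of Statistics}, 43:1716--1741.
\item Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
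\item Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{Journal of the American Statistical Association}, 113:1228--1242.
\item Wu, Y. and Zhou, K. (2024). Sharp analysis of power iteration for tensor PCA. \emph{Journal of Machine Learning Research}, 25.
\end{list}
\end{small}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

\subsection{Proof of Theorem \ref{t:pure}}

The set $\cB$ is exhausted with exponentially small probability, so we treat the batches as independent Poisson samples. In a node, let $\cE_j$ be the set of groups present in $S_j$, let $p_j$ be the vector of their shares, and put $\cE=\prod_j\cE_j$. For an entry $\psi$, define
\[
F(\tau)=\E[\psi(X,Y)|g(Z)=\tau],\qquad F(p)=\sum_{\tau\in\cE}F(\tau)\prod_jp_j(\tau_j).
\]
We write $F(v,p_{-j})$ when $p_j$ is replaced by $v$, and identify a group with its unit vector.

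\paragraph{Step 1: Two kinds of split.}
Let $f_1=\min(f_0,c_0/2)$, with $f_0$ from Lemma \ref{l:split}. Call a node at depth $t$ \emph{regular} if $|S_j|\ge f_1^tm$ and $p_j(\tau)\ge c_0(1+2^{-t})/2$ for all $j$ and $\tau\in\cE_j$. The root is regular. In Steps 1--4 the depth is bounded, and probabilities are conditional on the past and uniform over regular nodes. Hidden constants may depend on the depth.

Given $j$, $\psi$ and $U_{t+1}$, the data in a regular node are as in Lemma \ref{l:split}, with
\begin{equation}\label{eq:lam}
\mu(\tau)=F(\tau,p_{-j}),\qquad\lambda=s_{t+1}m^{-d}\prod_{i\ne j}|S_i|\ge m^{r-2+\eps-o(1)}.
\end{equation}
Put $\rho=\osc(\mu)$ and $\delta=\sqrt\lambda\rho$. If $F$ is identically $0$ or identically $1$ on $\cE$, then whp the node is unchanged. Otherwise $F(p)$ is bounded away from $0$ and $1$, and so is $\mu$ when $\delta\le1/\log m$.

Either $\delta=0$, or the randomness of $U_{t+1}$ makes $\log\delta$ uniform on an interval of length $\frac12\sqrt{\log m}$. Thus whp $\delta\notin(1/\log m,\log m)$. Call the split a \emph{separation} if $\delta\ge\log m$. By Lemma \ref{l:split}, whp a separation removes at least one group from each child, and any other split leaves $\cE$ unchanged. In both cases, whp each child is regular and has at least a fraction $f_1$ of its parent's mass.

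\paragraph{Step 2: A potential.}
Fix a regular node on which $\beta$ is not constant. Since $\beta=\Omega^{-1}\gamma$, some entry $\psi$ has $F$ nonconstant on $\cE$. We use only this entry. We shall prescribe the control and the child at each step so that whp a separation occurs within $T=d\lceil3r/(2\eps)\rceil$ steps. Suppose below that none has occurred, so that $\cE$ is fixed.

View $F(p)$ as a polynomial on the affine space where each $p_j$ sums to one. A \emph{contrast} of control $j$ is a polynomial $G(p)=F(\tau,p_{-j})-F(\tau',p_{-j})$ with $\tau,\tau'\in\cE_j$. By Assumption \ref{a:model}(c), it has degree at most $r-1$.

For a polynomial $Q$, let $\|Q\|_\infty$ be its maximum modulus on the product of simplices. Let $\|Q\|_p$ be its maximum modulus over the points $p'$ of the affine space with $\max_i\|p'_i-p_i\|_1\le h$. Applying equivalence of norms to $Q(p+h\,\cdot)$ gives
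\begin{equation}\label{eq:poly}
\|Q\|_p\gtrsim h^k\|Q\|_\infty\qquad\text{if }\deg Q\le k .
\end{equation}
Let $\Gamma(p)$ be the maximum of $\|G\|_p$ over all contrasts. Some contrast is nonzero, so
\begin{equation}\label{eq:gam}
h^{r-1}\lesssim\Gamma(p)\lesssim1 .
\end{equation}
The next two steps describe a round of $d$ splits that whp multiplies $\Gamma$ by at least $m^{\eps/3}$.

\paragraph{Step 3: Noise creates a main effect.}
Let $\Gamma$ be the value at the start of the round. It is attained by a contrast $G$ of some control $j$ at a point $p^*$. Split each control $i\ne j$ once. When the other coordinates of $p^*$ are held fixed, $G$ is a linear function $\langle w,\cdot\rangle$ of coordinate $i$, and $w$ is determined by the past. We have
\[
|\langle w,p_i^*\rangle|\le|\langle w,p_i\rangle|+h\osc(w).
\]
The vector $p_i$ is a convex combination of the children's shares $p_i^\pm$. Together with Lemma \ref{l:split}(c), this gives, whp,
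\[
\max_\pm|\langle w,p_i^\pm\rangle|\ge\max\Big\{|\langle w,p_i\rangle|,\frac{h\osc(w)}{\log m}\Big\}\ge\frac{|\langle w,p_i^*\rangle|}{2\log m}.
\]
Follow the maximizing child, and replace $p_i^*$ by its shares. Since $G$ does not depend on coordinate $j$, we reach a node in which control $j$ has $\rho\ge\Gamma/(2\log m)^{d-1}$.

\paragraph{Step 4: The main effect is amplified.}
Now split control $j$, and let $p$ denote the current shares. By \eqref{eq:lam} and \eqref{eq:gam},
\begin{equation}\label{eq:del}
\delta\ge m^{\eps/2-o(1)}h^{2-r}\Gamma\ge h\log m .
\end{equation}
Put $v=p_j^+-p_j^-$ and $Q=F(v,\cdot)$. Lemma \ref{l:split}(b) gives $Q(p_{-j})=\langle v,\mu\rangle\gtrsim\delta\rho$ whp.

Center $\mu$ and the slices $F(\cdot,\tau_{-j})$ by subtracting their unweighted averages over $\cE_j$. The centered $\mu$ lies in the span of the centered slices and has norm $O(\rho)$. The slices are fixed vectors, so the centered $\mu$ is a combination of them with coefficients $O(\rho)$. Since $v$ sums to zero,
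\[
|Q(p_{-j})|\lesssim\rho\|Q\|_\infty .
\]
It follows that $\|Q\|_\infty\gtrsim\delta$. As $\rho\le\lambda^{-1/2}\to0$, it also follows that $|Q(p_{-j})|\le\|Q\|_\infty/2$.

The multilinear function $Q$ attains $\|Q\|_\infty$ at a vertex, and $Q(p_{-j})$ is an average of its vertex values. Hence its values differ by $\gtrsim\delta$ at two vertices that differ in a single control $i\ne j$. Let $G'$ be the contrast of control $i$ between the two groups involved. The polynomial $G'(p_j^+,\cdot)-G'(p_j^-,\cdot)$ has degree at most $r-2$ and maximum modulus $\gtrsim\delta$. By \eqref{eq:poly}, one child has potential $\gtrsim\delta h^{r-2}$. By \eqref{eq:del}, this exceeds $m^{\eps/3}\Gamma$ for large $m$. Follow that child.

After $\lceil3r/(2\eps)\rceil$ rounds the potential would be $\gtrsim h^{r-1}m^{r/2}\to\infty$, contrary to \eqref{eq:gam}. So whp the prescribed path meets a separation within $T$ steps.

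\paragraph{Step 5: Conclusion.}
Follow an independent uniform point down the actual tree, and let $q$ be the number of entries $\psi$. At each step, the prescribed control and entry are drawn with probability $1/(dq)$. On the events of Step 1, the point enters the prescribed child with probability at least $f_1$. From a regular node on which $\beta$ is not constant, the point therefore loses a group within $T$ steps with probability at least $\pi_*-o(1)$. Here $\pi_*=(f_1/(dq))^T$ does not depend on the depth.

A path loses a group at most $dK$ times. Let $a_k$ be the probability that $\beta$ is not constant on the point's node at depth $kT$. This sequence is nonincreasing, so $ka_k\pi_*\le dK+o(1)$ for every fixed $k$. Since $D\to\infty$, the probability in the theorem tends to zero on average over $z$.

Finally, the law of the tree is invariant under permutations of the levels within groups. The probability thus depends on $z$ only through $g(z)$, and its maximum is at most $c_0^{-d}$ times its average. \qed

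\subsection{Proof of Theorem \ref{t:clt}}

Let $V_b=|R_b(z)|/m^d$. The average of $1/V_b$ over $z$ is the number of leaves. By the invariance just used, $\E[1/V_b]\le c_0^{-d}2^D$, so $nV_b\to\infty$ in probability. Since $\cA$ is independent of the trees and $\Omega$ is uniformly positive definite, Chebyshev's inequality gives $\|G_b^{-1}\|=O_\P(2^D/n)$. Consequently
\[
\max_i\|w_i\|=O_\P(2^D/n),\qquad\sum_i\|w_i\|^2\le\max_b\operatorname{tr}G_b^{-1}=O_\P(2^D/n).
\]
By Theorem \ref{t:pure}, whp $\beta$ is constant on all $B$ leaves. In that case
\[
\overline\beta(z)-\beta(z)=\sum_{i\in\cA}w_ie_i,\qquad e_i=Y_i-X_i^\T\beta(Z_i).
\]
Given the trees and $(X_i,Z_i)_{i\in\cA}$, the $e_i$ are independent, centered and bounded. This proves the rate.

Let $\Sigma$ be the conditional covariance matrix of the sum. The identity $\sum_iw_iX_i^\T=I$ and the Cauchy--Schwarz inequality give $\sum_iw_iw_i^\T\succeq I/(d_Xn)$. Thus $\widetilde w_i=\Sigma^{-1/2}w_i$ satisfies $\max_i\|\widetilde w_i\|^2=O_\P(4^D/n)=o_\P(1)$ and $\sum_i\|\widetilde w_i\|^2\lesssim1$. Lindeberg's theorem gives the normal limit with $\Sigma$ in place of $\widehat\Sigma$, and Chebyshev's inequality gives $\sum_ie_i^2\widetilde w_i\widetilde w_i^\T\to I$ in probability. Whenever $w_i\ne0$, the residual differs from $e_i$ by $O(\|\overline\beta(z)-\beta(z)\|)$. Hence $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}\to I$ in probability.

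It remains to pass to the symmetric square root. Put $M=\widehat\Sigma^{-1/2}\Sigma^{1/2}$. Then $M^\T M\to I$. By operator monotonicity of the square root, $M$ is similar to the matrix $\Sigma^{1/4}\widehat\Sigma^{-1/2}\Sigma^{1/4}\to I$, so $\operatorname{tr}M\to d_X$. Therefore $\|M-I\|_{\mathrm F}^2=\operatorname{tr}M^\T M-2\operatorname{tr}M+d_X\to0$ in probability, and Slutsky's lemma applies. \qed

\subsection{Proof of Theorem \ref{t:reuse}}

Put $\lambda=n/m$ and $\eta=\min(\eps,1)/10$, and code outcomes as $y=2Y-1$. Fix a bounded sequence of left and right turns, with nodes $R_t=\prod_jS_j(t)$. There are boundedly many such paths, so whp statements hold for all of them together. Split $t$ divides the control $j(t)\equiv t\pmod r$. Write
\[
\xi_t=x_{j(t)}(R_t),\qquad\delta_t=\sqrt\lambda\,|\xi_{t-1}\cdots\xi_{t-r+1}|\quad(t\ge r).
\]
We use the notation of Lemma \ref{l:rep}, and work on the events of Lemmas \ref{l:rep} and \ref{l:dev}.

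\paragraph{Step 1: The intensities.}
Suppose that all imbalances $\xi_s$ so far are $o(1)$. Put $H_j(\sigma,y)=\pi_j(\sigma)+b_j(\sigma,y)$, omitting the time argument. This equals one at the root and changes only when control $j$ is split. At such a split $\nu_{jc}$ is unchanged, so by \eqref{eq:r2} the count $N_c$ changes in proportion to $H_j$, up to the error term. Moreover $\pi_j(\sigma)=(1+\sigma x_j)|S_j|/m\asymp1$, and \eqref{eq:r3} gives $b_j=O(\lambda^{-1/2})$ when $\nu_{jc}\asymp\lambda$. Induction on $t$ now gives $\nu_{jc}\asymp\lambda$ and
\[
\nu_{jc}(t)=2^{-r}\lambda\Big(1+\kappa y\prod_i\sigma_i\Big)\prod_{i\ne j}H_i(\sigma_i,y)\,\big(1+\tO(h/\sqrt\lambda)\big).
\]
Here we used that $N_c(0)$ is within a factor $1+\tO(n^{-1/2})$ of its mean, and $n^{-1/2}=h/\sqrt\lambda$. In particular, a split of another control multiplies $\nu_{jc}$ by a number in $[\alpha-o(1),1-\alpha+o(1)]$. Summing over the signs of the other controls gives
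\begin{equation}\label{eq:int}
\nu_j(t;\sigma,y)=\lambda_j(t;y)\Big[1+\kappa y\sigma\prod_{i\ne j}\widetilde x_i(y)+\tO(h/\sqrt\lambda)\Big],
\end{equation}
where $\lambda_j(t;y)\asymp\lambda$ does not depend on $\sigma$, and
\[
\widetilde x_i(y)=\frac{H_i(+,y)-H_i(-,y)}{H_i(+,y)+H_i(-,y)} .
\]

Let $\widetilde\xi_t(y)$ be the value of $\widetilde x_{j(t)}(y)$ after split $t$, and define
\[
\ell_t=\lambda^{-1/2}\max_{0\le s\le t}\max_y\big|\nu_{j(s)}(s;+,y)-\nu_{j(s)}(s;-,y)\big| .
\]
The event $A_{j(t)}(t)$ depends on the tie-breaker and on the counts of the two outcomes at the splits of $j(t)$. The successive differences of these counts, and the last counts, are independent Poisson variables with means $\asymp\lambda$. Their laws under $P_+$ and $P_-$ are therefore at Hellinger distance $O(\ell_t)$. The expectations of a variable under two laws differ by at most a constant times this distance times the larger of its two $L^2$ norms.

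Suppose that $\ell_t\le1$. Apply the last bound to the indicator in \eqref{eq:r1}, and to the variable in \eqref{eq:r3}, whose norm is $O(\sqrt\lambda)$. The second application gives $|b_{j(t)}(+,y)-b_{j(t)}(-,y)|\lesssim\ell_t/\sqrt\lambda$. We obtain
\begin{equation}\label{eq:up}
|\xi_t|\lesssim\ell_t+\tO(h),\qquad\widetilde\xi_t(y)=\xi_t(1+o(1))+O(\ell_t/\sqrt\lambda).
\end{equation}
This uses $\xi_s=o(1)$ only for $s<t$.

\paragraph{Step 2: The first $r-1$ splits.}
These splits use only $(Z_1,\dots,Z_{r-1},Y)$, whose law is invariant under all permutations of levels. For $t<r$, the set $S_t(t)$ is thus uniform given its size. The resulting hypergeometric law has variance $\asymp m$ and atoms $O(h)$, so whp $h/\log m\le|\xi_t|\le h\log m$. At these splits and at the root, the product in \eqref{eq:int} is zero, so $\ell_t=\tO(h)$. By \eqref{eq:up}, the following property holds for $t=r-1$:
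\begin{equation}\label{eq:ind}
\begin{gathered}
\text{for all }1\le s\le t:\qquad h/\log m\le|\xi_s|\lesssim m^{-\eta},\qquad\widetilde\xi_s(y)=\xi_s(1+o(1)),\\
\ell_s+\max_{s'\le s}|\xi_{s'}|\le m^{o(1)}|\xi_s| .
\end{gathered}
\end{equation}

\paragraph{Step 3: Growth.}
Let $t\ge r$, and assume \eqref{eq:ind} at time $t-1$. Then $\delta_t\ge m^{\eps/2-o(1)}|\xi_{t-1}|$, so
\begin{equation}\label{eq:grow}
\delta_t\ge m^{4\eta}\max\{h,\ell_{t-1},|\xi_1|,\dots,|\xi_{t-1}|\}.
\end{equation}
By \eqref{eq:int}, $\ell_t\asymp\delta_t$. We claim that
\begin{equation}\label{eq:low}
|\xi_t|\gtrsim\min(\delta_t,1).
\end{equation}

Put $j=j(t)$, $A=A_j(t)$ and $A'=A_j(t-1)$. Suppose that the product defining $\delta_t$ is positive and that the path takes the levels above the cut. The other cases differ only in signs. We may assume $|\xi_t|\le\alpha/2$. Then both children have $\gtrsim m$ positive levels, and \eqref{eq:r1} gives $P_+(A)\gtrsim1$ and $P_+(A'\setminus A)\gtrsim1$. The cut therefore lies within $O(\lambda^{-1/2})$ of the center of the level mean under $P_+$.

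Under $P_\sigma$, the current count $n^y$ of outcome $y$ is a binomial thinning of the count $n^y_0$ at time $t-r$, with retention probability
\[
q_\sigma(y)=\nu_j(t;\sigma,y)/\nu_j(t-r;\sigma,y).
\]
These probabilities are bounded away from $0$ and $1$. By \eqref{eq:int} and \eqref{eq:grow}, $y(q_+(y)-q_-(y))\asymp\delta_t/\sqrt\lambda$. The two laws of the earlier counts differ by $O(\ell_{t-1})=o(\min(\delta_t,1))$ in total variation. Up to this error, we may give the earlier counts their law under $P_+$ and view the probability of $A$ as a function $J(q)$ of the retention probabilities. Conditionally on the earlier counts, this probability increases in $q(1)$ and decreases in $q(-1)$. Also,
\[
\frac{\partial J}{\partial q(y)}=\frac{\E\big[\1_A\,(n^y-q(y)n^y_0)\big]}{q(y)(1-q(y))}.
\]

For a large constant $C$, the event that $A'$ holds and both $n_0^y$ lie within $C\sqrt\lambda$ of their means has probability $\gtrsim1$. Condition on any earlier counts in this event, and let $\|q-q_+\|\le\lambda^{-1/2}$. The variables $\zeta_y=(n^y-q(y)n^y_0)/\sqrt\lambda$ are independent and asymptotically normal, with variances $\asymp1$. After linearizing the level mean, $A$ is asymptotically a half-plane $\{a_1\zeta_1-a_{-1}\zeta_{-1}>a_0\}$ with $a_{\pm1}\asymp1$ and $a_0=O(1)$. Hence $y\,\partial J/\partial q(y)\gtrsim\sqrt\lambda$ in this neighborhood of $q_+$. Integrate along the segment from $q_+$ to $q_-$, using monotonicity outside the neighborhood. This gives $J(q_+)-J(q_-)\gtrsim\min(\delta_t,1)$, and \eqref{eq:low} follows from \eqref{eq:r1}.

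If $\delta_t\le m^{-\eta}$, then \eqref{eq:up} and \eqref{eq:low} give $|\xi_t|\asymp\delta_t$, and \eqref{eq:ind} holds at time $t$. By \eqref{eq:grow}, the first time $t^*$ with $\delta_{t^*}>m^{-\eta}$ is at most $r+1/\eta$. Moreover,
\[
\delta_{t^*+1}=\delta_{t^*}\frac{|\xi_{t^*}|}{|\xi_{t^*-r+1}|}\gtrsim m^\eta .
\]
For $\delta_{t^*}\le1$ this follows from \eqref{eq:grow} and \eqref{eq:low}. For $\delta_{t^*}>1$ it follows from \eqref{eq:ind} and \eqref{eq:low}.

\paragraph{Step 4: Separation.}
Consider a split of control $j$ at bounded depth with $\delta_t\to\infty$. Level $a$ has count $N_a$, mean outcome $\overline y_a$ and population mean $\mu_a=\kappa u_j(a)\prod_{i\ne j}x_i$. Lemma \ref{l:dev} gives $\sum_a|N_a-\E N_a|=o(n)$, where $\E N_a\asymp\lambda$ does not depend on $a$. It also gives
\begin{equation}\label{eq:ss}
\sum_aN_a(\overline y_a-\mu_a)^2\lesssim m=o\Big(n\prod_{i\ne j}x_i^2\Big).
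\end{equation}
Indeed, the levels with $N_a\ge\E N_a/2$ contribute $O(n/\lambda)$. There are $O(m/\lambda)$ other levels, and each contributes $O(\lambda)$.

Thus, apart from $o(m)$ levels, the sorted list places one sign before the other. Every $\alpha$-regular cut then has a child with $|x_j|=1-o(1)$. If the parent has $x_j=o(1)$, the median cut leaves a weighted within-child sum of squares of the $\overline y_a$ that is $o(n\prod_{i\ne j}x_i^2)$. The chosen cut does at least as well. By \eqref{eq:ss}, the same bound holds for the $\mu_a$, so \emph{both} children have $|x_j|=1-o(1)$.

This applies in turn to the splits $t^*+1,\dots,t^*+r-1$, since $\delta_{t+1}\ge\delta_t|\xi_t|$. By $\alpha$-regularity, the property $|x_j|=1-o(1)$ persists over any bounded number of further splits. Each later split of the remaining control $j(t^*)$ therefore has $\delta_t\asymp\sqrt\lambda$. It sends at least a fraction $\alpha$ of the mass to a child with $\prod_jx_j^2=1-o(1)$. After $k$ more cycles, $\Rsq\ge1-(1-\alpha)^k-o_\P(1)$. Splitting never decreases $\Rsq$, and $k$ is arbitrary. \qed

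\subsection{Proof of Theorem \ref{t:lower}}

Condition on the independent randomization. Let $P$ be the joint law of the signs and the data. Let $P_0$ be the same law with $\kappa=0$, under which the signs are independent of the data.

\subsubsection*{Proof of (a)}

Follow an independent uniform point, recording the tables read and the turns taken. Each turn has probability proportional to the size of the child, under both laws. Given the signs and the past, the table of control $j$ at step $t$ has independent Poisson entries with means
\[
\frac\lambda2\Big(1\pm\kappa u_j(a)\prod_{i\ne j}x_i\Big),\qquad\lambda=s_tm^{-r}\prod_{i\ne j}|S_i|,
\]
where $s_t$ is the batch mean. This step contributes at most $C\lambda m\prod_{i\ne j}x_i^2$ to the divergence $\mathrm{KL}(P_0\|P)$. Under $P_0$, given the node, the $x_i$ are independent with $\E x_i^2\le1/|S_i|$. By the chain rule, the divergence between the laws of the signs and the record is at most $C\sum_ts_tm^{1-r}\le Cn/m^{r-1}$.

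For the final leaf $R$, we have $\E\Rsq=\E\prod_jx_j(R)^2$. Under $P_0$ this is at most $\E|R|^{-1}\le L/m^r$. Pinsker's inequality completes the proof.

\subsubsection*{Proof of (b)}

Let $\eta=\min(\eps,1)/(4r+4)$, and call a box \emph{uninformative} if $\max_j|x_j|\le m^\eta h$. We show that all nodes are uninformative, except with probability smaller than every power of $m$. We may take the sample size to be Poisson with mean $n$, because conditioning it to equal $n$ costs a factor $O(\sqrt n)$.

Fix a sequence of $t<D$ turns. The node reached and the $t$ siblings along the path partition $[m]^r$. All their sides have size $m^{1-o(1)}$. Let the \emph{record} consist of these boxes and their one-way tables. By summation, it determines the tables of every node on the path, and hence the next split. A given feasible record occurs exactly when the boxes listed in it have the listed tables. Given the signs, its likelihood ratio $\mathcal L=dP/dP_0$ therefore factors over these disjoint boxes and over $y=\pm1$.

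Consider one box and one outcome $y$. Let $n_{ja}$ be the table entries, $N$ their total for each $j$, and $\Lambda=nm^{-o(1)}$ the mean of $N$ under $P_0$. Put $\widehat x_j=\sum_au_j(a)n_{ja}/N$. Given $\mathsf s=(N,\widehat x_1,\dots,\widehat x_r)$, the tables are independent and uniform multinomial within each sign, under both laws. The factor is therefore $P(\mathsf s)/P_0(\mathsf s)$. Holding the observed value of $\mathsf s$ fixed, define
\[
\omega(z)=\frac N\Lambda\prod_j\frac{1+\widehat x_ju_j(z_j)}{1+x_ju_j(z_j)} .
\]
This is positive on the event used below. The product of $\omega$ over the observations is a function of the statistic $\mathsf s$, and we let $v$ be its observed value. Write $\ave$ for the average over the box. Markov's inequality and a change of Poisson intensity give
\[
vP(\mathsf s)\le e^{\Lambda\ave[(1+\kappa y\chi)(\omega-1)]},\qquad vP_0(\mathsf s)=P_\omega(\mathsf s)\,e^{\Lambda\ave[\omega-1]},
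\]
where $P_\omega$ has the null intensity multiplied by $\omega$. Under $P_\omega$, the total is Poisson and the $r$ sign counts are conditionally independent binomials. Each has its mean at the observed value, so $P_\omega(\mathsf s)\gtrsim(N+1)^{-r-1}$. Hence
\begin{equation}\label{eq:lr}
\log\frac{P(\mathsf s)}{P_0(\mathsf s)}\le\Big|N\prod_j\widehat x_j-\Lambda\prod_jx_j\Big|+C\log(N+2).
\end{equation}

Let $\mathcal G$ be the event that all boxes of the record are uninformative and that, for each of them and all $j$ and $y$,
\begin{equation}\label{eq:tab}
\sum_{a\in S_j}\big(n_{ja}-\Lambda/|S_j|\big)^2\le C'n .
\end{equation}
On the event of Lemma \ref{l:dev}, every uninformative box satisfies \eqref{eq:tab} for a suitable constant $C'$. This is because the change of centering contributes at most $m(n/m)^2(m^\eta h)^{2r-2}\le n$.

Put $e_j=\sum_au_j(a)(n_{ja}-\Lambda/|S_j|)$, and let $\zeta$ be the largest $|e_j|/\sqrt n$ over the record. On $\mathcal G$, both $|e_j|/\Lambda$ and $|N/\Lambda-1|$ are at most $m^{o(1)}\sqrt{m/n}$. Expand the identity
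\[
N\prod_j\widehat x_j=(\Lambda/N)^{r-1}\Lambda\prod_j\big(x_j+e_j/\Lambda\big).
\]
The term with no $e_j$ differs from $\Lambda\prod_jx_j$ by at most $m^{r\eta+o(1)}\sqrt{n/m^{r-1}}$. Each term with one $e_j$ is at most $\zeta$ times this bound. Each remaining term is at most $m^{o(1)}\zeta^2\max(m^\eta h,\sqrt{m/n})$, because $r\ge3$. Summing \eqref{eq:lr} over boxes and outcomes, we find that on $\mathcal G$, for large $m$,
\[
\log\mathcal L\le CD\log m+m^{-\eta}(1+\zeta^2).
\]

Under $P_0$, the signs are independent of the record, and the law of $u_j$ is at most $O(\sqrt m)$ times that of independent signs. By \eqref{eq:tab} and Hoeffding's inequality, $\E_0[\1_{\mathcal G}\exp(2m^{-\eta}\zeta^2)]\lesssim D\sqrt m$. For the same reason, the event $\mathcal F$ that a child of the node fails to be uninformative has $P_0(\mathcal F)\le\exp(-m^{2\eta-o(1)})$. By the Cauchy--Schwarz inequality,
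\[
P(\mathcal G\cap\mathcal F)\le\E_0[\1_{\mathcal G}\mathcal L^2]^{1/2}P_0(\mathcal F)^{1/2}\le\exp(-m^{2\eta-o(1)}).
\]
If some node fails to be uninformative, consider one of least depth. On the event of Lemma \ref{l:dev}, the event $\mathcal G\cap\mathcal F$ then occurs for its parent. A union bound over the $m^{o(1)}$ sequences of turns finishes the proof. \qed

\subsection{Proof of Theorem \ref{t:dummy} and of \eqref{eq:risk}}

Send a uniform point down the tree, ignoring tests whose answer is already known. After $k$ failed tests of control $j$, the next one succeeds with probability $1/(m-k)$, whatever happened to the other controls. The answers can thus be generated from independent uniform ranks $J_j\in[m]$, by letting the $J_j$-th test of control $j$ succeed.

With probability at least $4^{-r}$, all $J_j\le\lceil m/4\rceil$. Each side of the leaf is then a single level or has at least $3m/4$ levels. In the second case $|x_j|\le1/3$. Leaves consisting of a single cell have total mass at most $L/m^r$. So $\prod_jx_j^2\le1/9$ on a set of mass at least $4^{-r}-L/m^r$, which proves the theorem.

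For \eqref{eq:risk}, condition on a tree. The expected value of a leaf $R$ is $\frac12+\frac\kappa2\theta_R\prod_jx_j(R)$, where $\theta_R$ is the probability that the leaf is nonempty. Hence $\E\langle\beta-\overline\beta,\chi\rangle_{L^2}\ge\frac\kappa2(1-\E\Rsq)$, and $\|\chi\|_{L^2}=1$ gives the lower bound. For one tree, the squared approximation error is $\kappa^2(1-\Rsq)/4$. The mean squared error of a leaf mean is at most $2/(n'\P(Z\in R))$. Summing over the leaves and applying Jensen's inequality gives the upper bound. \qed

\section{Auxiliary Lemmas and Proofs}

\begin{lemma}[One CART split on fresh data]\label{l:split}
Fix $c>0$. Let $M\in[cm,m]$ levels be divided into at most $K$ groups, with shares $p(\tau)\ge c$. Suppose that the numbers of ones and zeros at the levels are independent Poisson variables, with means $\lambda\mu(\tau)$ and $\lambda(1-\mu(\tau))$ in group $\tau$, where $\lambda\ge m^c$. Put $\rho=\osc(\mu)$ and $\delta=\sqrt\lambda\rho$. Let $p^-$ and $p^+$ be the group shares below and above the CART cut. The following statements hold uniformly in these parameters.
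\begin{enumerate}
\item[(a)] If $\delta\ge\log m$, then whp the node is split and no group is divided.
\end{enumerate}
Suppose instead that $\delta\le1/\log m$ and $c\le\mu\le1-c$.
\begin{enumerate}
\item[(b)] For a universal constant $f_0>0$, whp each child has at least $f_0M$ levels. Moreover $p^\pm=p+o_\P(1)$. If also $\delta\ge h\log m$, then whp $\langle p^+-p^-,\mu\rangle\gtrsim\delta\rho$.
\item[(c)] For every nonrandom vector $w$, whp $|\langle w,p^\pm\rangle|\ge h\osc(w)/\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whp every level has $\lambda(1+o(1))$ observations. If a split places a fraction $f$ of the observations on the left and has child means $b^\pm$, it lowers the RSS per observation by $f(1-f)(b^+-b^-)^2$.

For (a), Hoeffding's inequality shows that whp every level mean is within $e=C\sqrt{\log m/\lambda}=o(\rho)$ of its $\mu(\tau)$. A cut in the widest gap between the values of $\mu$ gains $\gtrsim\rho^2$. The optimal cut therefore has $f(1-f)\gtrsim1$ and $b^+-b^-\asymp\rho$. It is optimal among all divisions, so no level mean is strictly closer to the other child's mean than to its own.

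If a group were divided, all its level means would thus lie within $2e$ of $(b^++b^-)/2$. Move its larger part, which holds a fraction $\gtrsim1$ of the observations, to the other child. With $b^\pm$ held fixed, the RSS per observation rises by $O(e\rho)$. The mean of the receiving child moves by $\gtrsim\rho$, so refitting lowers it by $\gtrsim\rho^2$. This contradicts optimality.

For (b), put $\overline\mu=\langle p,\mu\rangle$, $v=\overline\mu(1-\overline\mu)$ and $\zeta_a=\sqrt{\lambda/v}\,(\overline W_a-\overline\mu)$. The $\zeta_a$ are independent and asymptotically standard normal, with bounded fourth moments. In each group, their empirical distribution function tends to $\Phi$ and their empirical second moment tends to one, in probability. So their overall quantile function, weighted by the counts, tends to $\Phi^{-1}$ in $L^2(0,1)$.

The gain at fraction $f$ is proportional to the squared norm of the projection of this quantile function on $\1_{(0,f)}-f$. That squared norm converges, uniformly in $f$, to
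\[
\varphi(\Phi^{-1}(f))^2\big/\big(f(1-f)\big).
\]
This limit is continuous and positive, and it tends to zero at both ends. The available fractions become dense. Hence whp the chosen cut $\widehat x$, on the scale of $\zeta$, is bounded by a universal constant. Each group sends a fraction $\Phi(\widehat x)+o_\P(1)$ to the left, which proves the first two claims.

Let $H(x,\theta)$ be the probability that $\zeta>x$ for a level with success probability $\theta\in[\min\mu,\max\mu]$. Let $N$ be its number of observations and $N^1$ its number of ones. Differentiating the Poisson probabilities gives, uniformly for bounded $x$,
\[
\frac{\partial H}{\partial\theta}=\frac{\E_\theta[\1\{\zeta>x\}(N^1-\theta N)]}{\theta(1-\theta)}=\sqrt{\lambda/v}\,\big(\varphi(x)+o(1)\big).
\]
By DKW, group $\tau$ sends a fraction $\widehat H(\tau)=H(\widehat x,\mu(\tau))+O_\P(h)$ to the right. With $\overline H=\langle p,\widehat H\rangle$,
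\[
\langle p^+-p^-,\mu\rangle=\frac{\sum_{\tau,\tau'}p(\tau)p(\tau')\big(\widehat H(\tau)-\widehat H(\tau')\big)\big(\mu(\tau)-\mu(\tau')\big)}{2\overline H(1-\overline H)}\ge c'\delta\rho-O_\P(h\rho)
\]
for a constant $c'>0$. This proves (b).

For (c), take two groups at which $w$ attains its extremes. Their laws of $(N^1,N)$ are at Hellinger distance $O(\delta)=o(1)$. Each is therefore a mixture that gives weight $1/2$ to a common law, namely their normalized minimum, under which $\zeta$ is still asymptotically standard normal. Form $\lceil cM\rceil$ disjoint pairs of levels, with one level from each group. Call a pair \emph{free} if both members are drawn from the common law. Apply DKW to the smaller and the larger $\zeta$ in the free pairs. Whp the cut separates $J\gtrsim m$ free pairs.

Condition on everything except which member of each free pair carries which of its two count vectors. This fixes the cut, the child sizes $M^\pm$ and $J$. The orientations of the separated pairs are independent fair coins. Up to a constant and a sign, $\langle w,p^\pm\rangle$ equals $\osc(w)/M^\pm$ times a $\text{Binomial}(J,1/2)$ variable. Its atoms are $O(h)$, so the inequality fails with conditional probability $O(1/\log m)$.
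\end{proof}

For the next lemma, fix a path of bounded length in the tree of Theorem \ref{t:reuse}, and put $\lambda=n/m$. The \emph{class} of an observation is $c=(\sigma_1,\dots,\sigma_r,y)$, where $\sigma_j=u_j(Z_j)$. Let $N_c(t)$ be the number of class-$c$ observations in $R_t$. Let $\pi_j(t;\sigma)$ be the fraction of the $m/2$ levels of sign $\sigma$ that lie in $S_j(t)$. We break ties by adding to the means of each level an independent uniform variable on $[0,n^{-3}]$, drawn once. Every cut is then a threshold.

\begin{lemma}[Poisson representation of a path]\label{l:rep}
The path can be constructed with independent unit-rate Poisson processes $\Pi_{jac}$, one for each control $j$, level $a$ and class $c$ with $\sigma_j=u_j(a)$, and with random times $\nu_{jc}(t)$, so that level $a\in S_j(t)$ has $\Pi_{jac}(\nu_{jc}(t))$ class-$c$ observations in $R_t$. The times are nonincreasing in $t$, and $\nu_{jc}$ is unchanged when control $j$ is split.

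Hold the realized times and thresholds fixed. Let $P_\sigma$ be the law of an additional, independent level of control $j$ with sign $\sigma$, read at these times. Let $A_j(t)$ be the event that it lies on the path's side of every cut of control $j$ up to time $t$. Let $b_j(t;\sigma,y)$ be the change in $P_\sigma(A_j(t))$ when one observation with outcome $y$ is added to this level at all times. Then, whp,
\begin{align}
\pi_j(t;\sigma)&=P_\sigma(A_j(t))+\tO(h),\label{eq:r1}\\
2N_c(t)/m&=\nu_{jc}(t)\big[\pi_j(t;\sigma_j)+b_j(t;\sigma_j,y)\big]+\tO(h\sqrt\lambda).\label{eq:r2}
\end{align}
Moreover, if $n^y$ is the additional level's count of outcome $y$ at time $t$, and $\nu_j(t;\sigma,y)$ is its mean, then
\begin{equation}\label{eq:r3}
\nu_j(t;\sigma,y)\,b_j(t;\sigma,y)=\E_\sigma\big[\1_{A_j(t)}\big(n^y-\nu_j(t;\sigma,y)\big)\big].
\end{equation}
\end{lemma}

\begin{proof}
At each node of the path, reveal the counts by level and class for every control. Given its class, an observation has independent coordinates, each uniform among the levels of the relevant sign. Now permute the $j$-th coordinates among the class-$c$ observations in $R_t$. This preserves the likelihood, keeps these observations in $R_t$, and leaves all revealed counts unchanged. Given those counts, the coordinates in $R_t$ are therefore matched uniformly within each class. Consequently, when another control is split, the surviving class-$c$ entries of control $j$ form a uniform subset of size $N_c(t+1)$, independently over $j$ and $c$.

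The same process of counts arises as follows. For each $j$ and $c$, superpose the $\Pi_{jac}$ and keep the first $N_c(0)$ points. When control $j$ is split, remove the points of the discarded levels. When another control is split, keep the first $N_c(t+1)$ remaining points. Given the revealed counts, the levels of the remaining points are always in uniformly random order, so the transition law is the one just described. Let $\nu_{jc}(t)$ be the time of the latest truncation. Whp $\nu_{jc}(0)\le3\lambda$.

First take nonrandom thresholds and nonincreasing times in $[0,3\lambda]$, and let $A$ be the corresponding event. Consider the averages of
\[
\1_A\qquad\text{and}\qquad\1_A\big(\Pi_{jac}(\nu_{jc}(t))-\nu_{jc}(t)\big)
\]
over the $m/2$ levels of sign $\sigma$. By Bernstein's inequality, they are within $\tO(h)$ and $\tO(h\sqrt\lambda)$ of their means, except with probability smaller than every power of $m$. There are boundedly many parameters, so these bounds hold simultaneously on a grid of mesh $n^{-10}$.

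Within a cell of the grid, a given level changes one of its counts or crosses a threshold with probability $O(n^{-7})$. Whp only boundedly many levels do so in any cell, and all centered counts are $\tO(\sqrt\lambda)$. The means vary by $O(n^{-1})$ within a cell. Thus the bounds hold for all parameter values, including the realized ones. This proves \eqref{eq:r1}.

Finally, use the Poisson identity $\E[(N-\nu)f(N)]=\nu\,\E[f(N+1)-f(N)]$ for the count on $[0,\nu_{jc}(t)]$. A point added to this interval is present at all the times that define $A$, and $A$ sees only its outcome. The mean of the second average is therefore $\nu_{jc}(t)\,b_j(t;\sigma_j,y)$, which gives \eqref{eq:r2}. Summing this identity over the classes with sign $\sigma$ and outcome $y$ gives \eqref{eq:r3}.
\end{proof}

\begin{lemma}[Uniform bound on one-way tables]\label{l:dev}
In Example \ref{e:check}, let $m^{1+c}\le n\le m^{1/c}$ for a constant $c>0$. Let the sample size be $n$, or Poisson with mean $n$. For a box $R$, let $n_{jay}(R)$ count the observations in $R$ with $Z_j=a$ and outcome $y$. Except with probability smaller than every power of $m$,
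\[
\sum_{a\in S_j}\big(n_{jay}(R)-\E\,n_{jay}(R)\big)^2\le Cn\qquad\text{for all }R,\ j,\ y,
\]
where the expectation treats the box and the signs as fixed.
\end{lemma}

\begin{proof}
It suffices to treat the Poisson case, since conditioning on the sample size costs a factor $O(\sqrt n)$. Put $\lambda=n/m$. For fixed $R$, $j$ and $y$, the counts are independent Poisson variables with means at most $\lambda$. Let $V_a$ be the absolute deviation of the count at level $a$, truncated at $2\lambda$. Bernstein's inequality gives $\E\exp(c'V_a^2/\lambda)\le2$ for a universal $c'>0$. Hence
\[
\P\Big(\sum_aV_a^2>Cn\Big)\le2^me^{-c'Cm}.
\]
For large $C$, this remains exponentially small after a union bound over $j$, $y$ and the at most $2^{rm}$ boxes. The truncation has no effect if every level has at most $2\lambda$ observations in the whole sample. That condition fails with probability at most $rm\,e^{-\lambda/3}$.
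\end{proof}

\end{document}
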